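\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathcal G}
\newcommand{\tp}{\intercal}
\newcommand{\Op}{O_{\rm p}}
\newcommand{\op}{o_{\rm p}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Probability of CP Degeneracy in Tensor Regression:\\ a Transition at $n\asymp p^{4/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

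\begin{document}
\maketitle

\begin{abstract}
The least squares estimator of a tensor linear model under a CP rank constraint may fail to exist. We ask how likely this is when the true coefficient is a degenerate tensor, or is close to one, and how the answer depends on the dimension $p$ and the sample size $n$. For Gaussian designs and the standard degenerate tensors of border rank two, we prove that the rank-two estimator exists with probability $\Phi(\kappa p^2/n^{3/2})+o(1)$ whenever $p=o(n)$. The constant $\kappa$ is explicit and generically positive. The probability then tends to one if $p\ll n\ll p^{4/3}$, and additional data lower it to one half. We extend this law to higher ranks, where the transition can go in the opposite direction. In particular, for every large fixed ratio $n/p$ there is an open set of correctly specified, identifiable rank-three models whose estimator fails to exist with probability tending to one. Both effects come from a bias of order $(p/n)^2$, which we compute.
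\end{abstract}

\section{Introduction}

Low-rank constraints based on the CANDECOMP/PARAFAC (CP) decomposition are widely used in regression with tensor covariates \citep{ZLZ}. Since the tensors of bounded CP rank do not form a closed set \citep{dSL}, the constrained least squares problem need not have a solution. \citet{ZWH} studied this CP degeneracy in regression. They constructed data for which it occurs, showed that the CP parameters then diverge, and analyzed a penalty that prevents it. Their simulations also contain an observation that their theory does not address. When the true coefficient has rank three and border rank two, the rank-two fit diverges in every noiseless replication, but only in somewhat under half of the noisy ones. Noise can therefore remove degeneracy. How often does it do so, and can it also create degeneracy systematically?

Earlier work describes where degeneracy occurs. \citet{dSL} showed that it occupies a set of positive volume, \citet{Steg} treated generic $I\times J\times2$ arrays, and \citet{Berg} computed exact rank probabilities for small pure-noise tensors. The closest results are those of \citet{SS}, who identified the boundary of the real rank-two tensors, and \citet{ED}, who gave a noise level below which a perturbed rank-$R$ signal keeps a best rank-$R$ approximation. No such guarantee can hold around a degenerate signal. In fixed dimension, the geometry of \citet{SS} and the boundary asymptotics of \citet{Cher} suggest the answer one half. We are not aware of any earlier result on this probability in growing dimension.

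We make three contributions. First, for the degenerate tensors of border rank two used by \citet{ZWH}, and their analogues of any order, we find the probability of existence and the size of the fitted CP parameters in the whole range $p=o(n)$. Generically, the answer one half is correct only for $n\gg p^{4/3}$. Second, we treat several groups of diverging components of any sizes. This leads to correctly specified, identifiable models that are degenerate with probability tending to one. Third, we derive the expansion behind these results. The estimator restricted to the true subspaces has no bias of order $p/n$, and has an explicit bias of order $(p/n)^2$. \citet{XZZ} showed that inference for low-rank tensors needs no debiasing at the signal strengths required by efficient algorithms. Our expansion locates the smaller sample size at which this bias overtakes the standard error.

Section \ref{sec:pre} sets up the model and Section \ref{sec:theory} states the results. Section \ref{sec:num} relates them to the published experiments. All proofs are collected in Section \ref{supp}.

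\section{Preliminary}\label{sec:pre}

\subsection{Tensor basics and degenerate tensors}

All tensors are real and have order $D\ge3$. We write $\circ$ for the outer product, $\|\cdot\|$ for the Frobenius norm, and $e_0,e_1,\ldots$ for the standard basis vectors. The rank of a tensor is the least number of outer products that add up to it. Its border rank is the least $R$ such that it is a limit of tensors of rank at most $R$.

A matrix with subscript $d$ acts on mode $d$. For $B=(B_1,\ldots,B_D)$ we write $BC=B_1\cdots B_DC$, and $B_{-d}$ omits mode $d$. A tensor $C\in\R^{R\times\cdots\times R}$ is \emph{concise} if each unfolding $C_{(d)}\in\R^{R\times R^{D-1}}$ has rank $R$. Let $\Pi_d(C)$ be the orthogonal projection onto $\{B_dC:B_d\in\R^{R\times R}\}$. It acts only on the modes other than $d$, where it projects onto the row space of $C_{(d)}$. The sum of the ranges of $\Pi_1(C),\ldots,\Pi_D(C)$ is denoted by $\G(C)$. It consists of the directions in which $C$ moves under changes of basis.

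The standard degenerate tensor is
\begin{equation}\label{eq:W}
A_0=\sum_{d=1}^D w_1\circ\cdots\circ w_{d-1}\circ v_d\circ w_{d+1}\circ\cdots\circ w_D ,
\end{equation}
where $w_d,v_d\in\R^{p_d}$ are linearly independent for every $d$. It is the limit of two colliding rank-one terms. Allowing several groups of terms to collide along curves gives the following class. We write $[t^k]$ for the coefficient of $t^k$.

\begin{definition}
A \emph{jet sum} of type $(k_1,\ldots,k_m)$, with $R=\sum_jk_j$, is a tensor
\[
\sum_{j=1}^m[t^{k_j-1}]\ \gamma_{1j}(t)\circ\cdots\circ\gamma_{Dj}(t),
\]
where $\gamma_{dj}$ is a vector polynomial with $k_j$ coefficients and, for each $d$, the $R$ coefficient vectors of $\gamma_{d1},\ldots,\gamma_{dm}$ are linearly independent.
\end{definition}

A term with $k_j=1$ has rank one, and a term with $k_j=2$ has the form \eqref{eq:W}. By Lemma \ref{lem:normal} below, a jet sum has border rank $R$, and its rank exceeds $R$ unless all $k_j=1$.

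\subsection{Tensor linear regression}

We observe $y_i=\langle A_0,X_i\rangle+\epsilon_i$ for $i=1,\ldots,n$, with $X_i\in\R^{p_1\times\cdots\times p_D}$, and consider
\begin{equation}\label{eq:LS}
\argmin_{\rank(A)\le R}{\rm F}(A),\qquad {\rm F}(A)=\sum_{i=1}^n(y_i-\langle A,X_i\rangle)^2 .
\end{equation}
The fitted rank $R\ge2$ is always the border rank of $A_0$. Our object is
\[
\pi_n=\P\{\text{problem \eqref{eq:LS} has a solution}\}.
\]
Following \citet{ZWH}, the magnitude of a CP decomposition $\sum_r\beta_{1r}\circ\cdots\circ\beta_{Dr}$ is $\mathcal M=\sum_r\prod_d\|\beta_{dr}\|$. The next two assumptions are in force throughout.

\begin{assumption}\label{as:design}
The entries of $X_1,\ldots,X_n$ are independent standard normal variables. The errors are i.i.d.\ and independent of the design. Their law is fixed, with mean zero, variance $\sigma^2>0$ and finite fourth moment.
\end{assumption}

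\begin{assumption}\label{as:core}
We have $A_0=UC_0$, where the \emph{core} $C_0\in\R^{R\times\cdots\times R}$ is fixed and concise, and $U_d\in\R^{p_d\times R}$ has orthonormal columns. As $n\to\infty$ the dimensions may stay bounded or grow, subject to $p:=\max_dp_d=O(\min_dp_d)$.
\end{assumption}

By rotation invariance we may assume that $C_0$ is the leading $R\times\cdots\times R$ block of $A_0$ and that all other entries vanish. We put $\Gamma_d=C_{0(d)}C_{0(d)}^\tp$, $\Pi_d=\Pi_d(C_0)$ and $\G=\G(C_0)$. The letter $G$ denotes a tensor of independent standard normal entries, and $\Phi$ is the standard normal distribution function.

\section{Examples and theory}\label{sec:theory}

\subsection{Probability of degeneracy in rank two}

In \eqref{eq:W} we may rescale so that all $\|w_d\|=1$. Define
\[
a=\sum_d\langle v_d,w_d\rangle,\quad b_d=\|v_d-\langle v_d,w_d\rangle w_d\|,\quad b^2=\sum_db_d^2,\quad \nu=\Big(\sum_{d<e<f}b_d^2b_e^2b_f^2\Big)^{1/2}.
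\]

\begin{thm}\label{thm:W}
Let $A_0$ be given by \eqref{eq:W}, let $R=2$, and suppose that $p=o(n)$. Then
\begin{equation}\label{eq:mu}
\pi_n=\Phi(\mu_n)+o(1),\qquad
\mu_n=\frac{\sigma^3a^2}{\nu\,n^{3/2}}\sum_{d<e}p_dp_e\,\frac{b^2-b_d^2-b_e^2}{(b^2-b_d^2)(b^2-b_e^2)} .
\end{equation}
Moreover, there are standard normal variables $\xi_n$ such that, on the event that a solution exists, its magnitude satisfies
\begin{equation}\label{eq:mag}
\frac{\nu\sqrt n}{\sigma\mathcal M^2}=\xi_n+\mu_n+\op(1+\mu_n).
\end{equation}
\end{thm}

The proof is in Section \ref{pf:W}. If $a\ne0$, then $\mu_n\asymp p^2/n^{3/2}$ and there are two phases. For $p\ll n\ll p^{4/3}$ the estimator is consistent for a tensor outside the feasible set, and yet it exists with probability tending to one. Its magnitude is of order $n/p$ and is asymptotically deterministic. For $n\gg p^{4/3}$ it exists with probability tending to one half, and its magnitude is random and of order $n^{1/4}$. If $a=0$, the limit is one half in the entire range.

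\begin{example}\label{ex:W}
If $D=3$, $p_1=p_2=p_3=p$ and $b_1=b_2=b_3=1$, then
\[
\pi_n=\Phi\Big(\frac{3a^2\sigma^3p^2}{4n^{3/2}}\Big)+o(1).
\]
\end{example}

\subsection{Probability of degeneracy in higher ranks}

Suppose that $C_0$ is a jet sum with all $k_j\le2$. For each $j$ with $k_j=2$, let
\[
E_j=[t^3]\ \gamma_{1j}(t)\circ\cdots\circ\gamma_{Dj}(t),
\]
and let $E_j^\perp$ be its projection onto $\G^\perp$. We will see that these projections are linearly independent. Let $(N_j)$ be the dual basis of their span, so that $\langle N_i,E_j^\perp\rangle=1\{i=j\}$, and put
\begin{equation}\label{eq:muj}
\mu_{nj}=\frac{\sigma^3}{n^{3/2}}\sum_{d<e}p_dp_e\,\langle N_j,\Gamma_d^{-1}\Gamma_e^{-1}C_0\rangle .
\end{equation}

\begin{thm}\label{thm:jet}
Let $C_0$ be a jet sum of type $(k_1,\ldots,k_m)$.
\begin{enumerate}
\item[(a)] Let $\max_jk_j=2$. Suppose either that $p=O(n^{3/4})$, or that $p=o(n)$ and every $|\mu_{nj}|$ is of exact order $p^2/n^{3/2}$. Then
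\[
\pi_n=\P\{\langle N_j,G\rangle+\mu_{nj}>0\text{ for all $j$ with }k_j=2\}+o(1).
\]
\item[(b)] If $\max_jk_j\ge3$ and $p=O(n^{3/4})$, then $\pi_n\to0$.
\end{enumerate}
\end{thm}

Section \ref{pf:jet} contains the proof. For $n\gg p^{4/3}$, noise thus separates any number of colliding pairs with positive limiting probability, but it does not separate a colliding triple of this kind.

\subsection{A correct model can be degenerate}

The shift $\mu_n$ in Theorem \ref{thm:W} is never negative. One additional rank-one term is enough to change its sign.

\begin{example}\label{ex:neg}
Let $D=R=3$, $p_1=p_2=p_3=p=o(n)$, $s=(e_1+e_2)/\sqrt2$, $\lambda\neq0$ and
\[
C_0=e_1\circ e_0\circ e_0+e_0\circ e_1\circ e_0+e_0\circ e_0\circ e_1+\lambda\,s\circ s\circ s .
\]
Then
\[
\pi_n=\Phi\Big(\frac{3\sigma^3p^2}{2\lambda^3n^{3/2}}\Big)+o(1).
\]
For $p\ll n\ll p^{4/3}$ the limit is one if $\lambda>0$, and zero if $\lambda<0$.
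\end{example}

A negative shift persists when the true tensor is moved slightly into the feasible set.

\begin{thm}\label{thm:correct}
Let $D=R=3$ and $p_1=p_2=p_3=p$. There is $\alpha_0$, depending only on $\sigma$, with the following property. For every $\alpha\ge\alpha_0$ there is a nonempty open set of triples of invertible $3\times3$ matrices such that, if $C_0$ has one of these triples as its CP factor matrices and $n/p\to\alpha$, then $\pi_n\to0$.
\end{thm}

Example \ref{ex:neg} and Theorem \ref{thm:correct} are proved in Section \ref{pf:correct}. In Theorem \ref{thm:correct} the fitted rank is the true rank, and the true decomposition is unique \citep{Kru}. The number of observations per parameter is as large as we please, and every feasible tensor that fits as well as $A_0$ lies within $O(\alpha^{-1/2})$ of it. The open set depends on $\alpha$: two of the true components nearly cancel, the more so the larger $\alpha$ is.

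\subsection{The source of the transition}

We first need local coordinates near a jet sum $C_*\in\R^{R\times\cdots\times R}$ with curves $\gamma_{dj}$. For $u=(u_{jl}:1\le j\le m,\ 2\le l\le k_j)$ put
\[
q_j^u(t)=t^{k_j}-\sum_{l=2}^{k_j}u_{jl}t^{k_j-l},\qquad
C(u)=\sum_{j=1}^m[t^{k_j-1}]\big\{\gamma_{1j}(t)\circ\cdots\circ\gamma_{Dj}(t)\bmod q_j^u\big\},
\]
so that $C(0)=C_*$.

\begin{lemma}\label{lem:normal}
There is a smooth submanifold $\V\subset\R^{R\times\cdots\times R}$ of concise tensors, invariant under changes of basis in each mode, that contains all tensors $C(u)$ and all concise tensors of rank $R$. On a neighborhood in $\V$ of any jet sum $C_*$ there are smooth maps $h$ and $B$, with $h(C_*)=0$ and $B_d(C_*)=I$, such that
\begin{enumerate}
\item[(a)] $C=B(C)\,C(h(C))$;
\item[(b)] $h$ is a submersion, and it vanishes at the tensors obtained from $C_*$ by changes of basis;
\item[(c)] $\rank(C)=R$ if and only if all the polynomials $q_j^{h(C)}$ have real and simple roots.
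\end{enumerate}
\end{lemma}

Let $\W=\{UC:C\in\V,\ U_d\in\R^{p_d\times R}\text{ of rank }R\}$. Near $A_0$, this manifold continues the feasible set of \eqref{eq:LS} across its boundary. Let $P_C$ be the orthogonal projection onto the tangent space $T_C\V$, and put
\[
P_0=P_{C_0},\qquad \delta=\{(p+\log n)/n\}^{1/2}.
\]
For random quantities, $O(\cdot)$ denotes a bound with a nonrandom constant that holds with probability tending to one.

\begin{thm}\label{thm:exp}
For each jet sum $C_*$ there are $\delta_0>0$ and a neighborhood of $C_*$ in $\V$ with the following property. Let $C_0$ be a tensor of border rank $R$ in this neighborhood, and let $\delta\le\delta_0$. With probability tending to one, ${\rm F}$ has a unique minimizer $\hat A$ on $\W$, and $\|\hat A-A_0\|=O(\delta)$. On the same event, \eqref{eq:LS} has a solution if and only if the leading block $\hat C$ of $\hat A$ has rank $R$, and the solution is then $\hat A$. Moreover,
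\begin{equation}\label{eq:exp}
\hat C=C_0+\frac{\sigma}{\sqrt n}P_0G+\frac{\sigma^4}{n^2}\sum_{d<e}p_dp_e(P_0-\Pi_d-\Pi_e)\Gamma_d^{-1}\Gamma_e^{-1}C_0+O(\delta^5)+\Op\Big(\frac{\delta}{\sqrt n}\Big).
\end{equation}
The number $\delta_0$ and the constants in $O(\cdot)$ depend only on $C_*$ and $\sigma$.
\end{thm}

Lemma \ref{lem:normal} and Theorem \ref{thm:exp} are proved in Sections \ref{pf:normal} and \ref{pf:exp}. The random term in \eqref{eq:exp} has order $n^{-1/2}$ and the bias has order $(p/n)^2$, so they balance at $n\asymp p^{4/3}$. The bias is negligible in the total error $\|\hat A-A_0\|$. It matters here because existence depends on the side of the boundary on which $\hat C$ falls.

The same conclusions hold for low-rank approximation, as shown in Section \ref{pf:approx}.

\begin{corollary}\label{cor:approx}
Theorems \ref{thm:W}--\ref{thm:exp} remain true with ${\rm F}(A)=n\|A_0+\sigma n^{-1/2}G-A\|^2$.
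\end{corollary}

For a signal observed in Gaussian noise with unit variance per entry, the transition therefore occurs when the norm of the signal is of order $p^{2/3}$.

\section{Relation to numerical experiments}\label{sec:num}

We report no new simulations. In Case 2a of their Table 1, \citet{ZWH} fit rank two to a tensor of the form \eqref{eq:W}, with $p=5$ and signal-to-noise ratio $4$. They detect divergence in $20$ of $50$ runs for $n=100$ and in $21$ of $50$ runs for $n=200$. Their design is uniform and their detection rule is conservative, so only a rough comparison is possible. Example \ref{ex:W} with $a=\sigma=1$ has the same signal-to-noise ratio, and its formula gives $0.507$ and $0.503$ at these sizes. The experiments thus lie well inside the phase in which the limit is one half. With $a=1$, $\sigma=2$, $p=1000$ and $n=20000$, the formula gives $0.98$.

Our results concern the global optimization problem, and we make no claim about finding its solution efficiently. They do not cover a fitted rank above the border rank, such as the rows of Case 2a with $R=3$.

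\appendix
\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\section{Proof details}\label{supp}

The proofs appear in the order in which they are used.

\subsection{Proof of Lemma \ref{lem:normal}}\label{pf:normal}

We use the known relation between tensors of minimal border rank and commutative algebras; see, e.g., \citet{BL}. The facts we need are proved directly. A \emph{presentation} of $C$ is a formula
\[
C_{i_1,\ldots,i_D}=\ell(\beta_{1,i_1}\cdots\beta_{D,i_D}),\qquad 0\le i_d<R .
\]
Here each $(\beta_{d,i})_i$ is a basis of an $R$-dimensional real algebra $\mathcal A$ generated by one element, and $\ell$ is a linear form such that $(f,g)\mapsto\ell(fg)$ is nondegenerate. Any two such forms differ by multiplication of the argument by a unit.

Let $\V$ be the set of tensors that have a presentation. They are concise, and $\V$ is invariant under changes of basis. A concise tensor has rank $R$ exactly when it has a presentation with $\mathcal A=\R^R$. The tensor $C(u)$ has a presentation with $\mathcal A_u=\prod_j\R[t]/(q_j^u)$. Its form $\ell_u$ is the sum of the coefficients of $t^{k_j-1}$, and $\beta_{d,i}$ is the $i$-th coordinate of $(\gamma_{d1},\ldots,\gamma_{dm})$. A generator of $\mathcal A_u$ is $(z_j+t)_j$, for any numbers $z_j$ that make the polynomials $q_j^u(z-z_j)$ coprime.

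\emph{Coordinates on $\V$.} Let $S$ be the $R\times R$ slice of $C$ with $i_3=\cdots=i_D=0$. For $d\ge3$, let $S_{d,k}$ be the slice with $i_d=k$ instead. Put $M=S^{-1}S_{D,1}$ and $K=(e_0,Me_0,\ldots,M^{R-1}e_0)$, and let $\mathcal U$ be the open set on which $S$ and $K$ are invertible.

In any presentation, $S$ is invertible exactly when $\beta_{3,0},\ldots,\beta_{D,0}$ are units. Then $S^{-1}S_{d,k}$ is the matrix of multiplication by $\beta_{d,k}/\beta_{d,0}$ in the basis $(\beta_{2,i})_i$. With $z=\beta_{D,1}/\beta_{D,0}$, the columns of $K$ are the coordinates of the elements $\beta_{2,0}z^i$. So $K$ is invertible exactly when $\beta_{2,0}$ is a unit and $z$ generates $\mathcal A$. Consequently every presentation of $C\in\V\cap\mathcal U$ satisfies
\begin{equation}\label{eq:alg}
\mathcal A\cong\R[z]/(q_C),\qquad q_C(z)=\det(zI-M).
\end{equation}
By moving units into the first basis, we can normalize the presentation so that $\ell$ is the coefficient of $z^{R-1}$, $\beta_{d,0}=1$ for $d\ge2$, and $\beta_{D,1}=z$.

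The normalized data $(q,\beta)$ range over an open subset of an affine space, which is mapped smoothly onto $\V\cap\mathcal U$. This map has a left inverse that is smooth on $\mathcal U$. Indeed, $q=q_C$, the coefficient vector of $\beta_{2,i}$ is $K^{-1}e_i$, that of $\beta_{d,k}$ is $K^{-1}S^{-1}S_{d,k}e_0$ for $d\ge3$, and the $\beta_{1,i}$ solve the nonsingular linear system $\ell(\beta_{1,i}\beta_{2,k})=S_{ik}$. The map is therefore an embedding. Every element of $\V$ can be moved into $\mathcal U$ by changing to the bases $(z^i)_i$, so $\V$ is a submanifold.

\emph{The maps $h$ and $B$.} After a fixed change of basis, the given presentation of $C_*$ has $\beta_{d,i}=z^i$ with $z=(j+t)_j$. Then $q_{C_*}=\prod_j(z-j)^{k_j}$. These factors are coprime, so the factorization $q=\prod_jq_j^u(z-z_j)$ defines smooth coordinates $((z_j)_j,u)$ on the monic polynomials near $q_{C_*}$. Let $h(C)$ be the coordinate $u$ of $q_C$. It is a submersion because $q_C$ is part of a coordinate system on $\V$.

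Transport the normalized presentation of $C$ to $\mathcal A_{h(C)}$ by $z\mapsto(z_j+t)_j$. Change the form to $\ell_{h(C)}$ by moving a unit into the first basis. The coefficients of the resulting bases depend smoothly on $C$, and at $C_*$ they are the given ones. This proves (a).

If $C$ arises from $C_*$ by a change of basis, then \eqref{eq:alg} shows that $q_C$ has exactly $m$ distinct complex roots. Each $q_j^{h(C)}$ then has a single root, which is zero because its roots add up to zero. This proves (b). Finally, $\R[z]/(q_C)\cong\R^R$ exactly when $q_C$ has real simple roots, which gives (c). \qed

\subsection{Proof of Theorem \ref{thm:exp}}\label{pf:exp}

A direct Taylor expansion would have to be carried to fourth order in $\delta$. We avoid this by deriving an equation in a space of fixed dimension, which involves the fitted subspaces only through $D$ matrices of size $R\times R$.

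We identify tensors with their vectorizations, and let $Z$ be the matrix with rows $X_i^\tp$. We condition on $\epsilon=(\epsilon_i)$ and assume $\sigma^2/2\le\|\epsilon\|^2/n\le2\sigma^2$, which holds with probability tending to one. Then $G=Z^\tp\epsilon/\|\epsilon\|$ is a standard Gaussian tensor, whose leading block is the $G$ of \eqref{eq:exp}. All constants below are uniform for $C_0$ in a small compact neighborhood of $C_*$.

\emph{A chart.} Let $c(\eta)$, for small $\eta\in T_{C_0}\V$, be the point of $\V$ near $C_0$ with $P_0\{c(\eta)-C_0\}=\eta$. For $Y_d\in\R^{(p_d-R)\times R}$ put $L_d=(I,\,Y_d^\tp)^\tp$, and consider the map $(\eta,Y)\mapsto Lc(\eta)$. Its derivative at zero places $\eta,Y_1C_0,\ldots,Y_DC_0$ in disjoint blocks. Since $\|Y_dC_0\|^2=\tr(Y_d\Gamma_dY_d^\tp)$, this derivative is an isomorphism onto a space $T$ of dimension $O(p)$, and both it and its inverse are bounded. We use it to regard the chart as a map $\phi$ on a ball of fixed radius in $T$.

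Thus $\phi(0)=A_0$ and $d\phi_0$ is the inclusion of $T$. The first two derivatives of $\phi$ are bounded independently of $p$. The tensors $\phi(x)-A_0$, $d\phi_x(v)$ and $d^2\phi_x(v,v')$ have all unfolding ranks at most $3R$.

\emph{A good event.} Let $\mathcal L$ be the set of unit tensors with all unfolding ranks at most $6R$, and let
\[
\psi(Z)=n^{-1/2}\sup_{A\in\mathcal L}\big\{\big|\|ZA\|-\sqrt n\big|+|\langle G,A\rangle|\big\}.
\]
By \citet[Lemma 2]{RSS}, $\mathcal L$ has an $\varepsilon$-net of size at most $\{3(D+1)/\varepsilon\}^{(6R)^D+6R\sum_dp_d}$. Dudley's inequality bounds its Gaussian width by $O(\sqrt p)$. By the matrix deviation inequality \citep[Theorem 9.1.1]{Ver}, $\E\sup_{\mathcal L}|\|ZA\|-\sqrt n|$ is at most a constant times this width. Also, $\psi$ is $2n^{-1/2}$-Lipschitz. Gaussian concentration now gives a constant $K_0$ with $\P(\psi\ge K_0\delta)\le e^{-n\delta^2}\le1/n$.

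We work on the open set $\Omega=\{\psi<3K_0\delta\}$. There, by polarization, all $A,A'$ with unfolding ranks at most $3R$ satisfy
\begin{equation}\label{eq:rip}
n^{-1}\langle ZA,ZA'\rangle=\langle A,A'\rangle+O(\delta)\|A\|\|A'\|,\qquad n^{-1}\langle\epsilon,ZA\rangle=O(\delta)\|A\| .
\end{equation}
We will use the cutoff $\chi=\min\{1,\max\{0,2-\psi/(K_0\delta)\}\}$. It is supported in $\Omega$, equals one on $\{\psi\le K_0\delta\}$, and has Lipschitz constant $O(1/(\delta\sqrt n))$.

\begin{lemma}\label{lem:local}
If $\delta_0$ is small, the assertions of Theorem \ref{thm:exp} that precede \eqref{eq:exp} hold on $\Omega$. Moreover $\hat A=\phi(\hat x)$, where $\hat x$ is smooth in $Z$ and
\begin{equation}\label{eq:first}
\hat x=n^{-1}\|\epsilon\|P_TG+O(\delta^2)=O(\delta),
\end{equation}
with $P_T$ the orthogonal projection onto $T$.
\end{lemma}

\begin{proof}
Let $f={\rm F}\circ\phi/(2n)$ and $r=\epsilon-Z\{\phi(x)-A_0\}$. Then
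\[
\nabla^2f(x)(v,v')=n^{-1}\langle Zd\phi_xv,Zd\phi_xv'\rangle-n^{-1}\langle r,Zd^2\phi_x(v,v')\rangle .
\]
By \eqref{eq:rip}, $\nabla^2f(x)=I+O(\delta+\|x\|)$ in operator norm, and $-\nabla f(0)=n^{-1}\|\epsilon\|P_TG=O(\delta)$. So $f$ is strongly convex on a ball of fixed radius. It has a unique critical point $\hat x$ there, which satisfies \eqref{eq:first} and is smooth in $Z$ by the implicit function theorem.

Suppose that $A$ belongs to $\W$ or has rank at most $R$, and that ${\rm F}(A)\le{\rm F}(A_0)$. Then $\|Z(A-A_0)\|^2\le2\langle\epsilon,Z(A-A_0)\rangle$, and \eqref{eq:rip} gives $\|A-A_0\|=O(\delta)$. The leading block $C$ of $A$ is therefore concise. As the unfoldings of $A$ have rank at most $R$, it follows that $A=LC$ for some $Y$. In both cases $C\in\V$ and $\rank(C)=\rank(A)$. The block $Y_dC$ of $A$ is $O(\delta)$, so $Y_d=O(\delta)$. Hence $A=\phi(x)$ with $x=O(\delta)$.

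This shows that $\phi(\hat x)$ is the unique minimizer on $\W$, and that it solves \eqref{eq:LS} if its rank is $R$. Conversely, let $A$ solve \eqref{eq:LS}. Since $A_0$ has border rank $R$, we have ${\rm F}(A)\le{\rm F}(A_0)$, so $A=\phi(x)$ with $x=O(\delta)$. Rank $R$ is an open condition in the chart by Lemma \ref{lem:normal}(c). Thus $x$ is a critical point of $f$, and $x=\hat x$.
\end{proof}

Let $\mathsf P_x$ be the orthogonal projection onto the range of $d\phi_x$. For $\phi(x)=LC$, define
\[
M_d=(I+Y_d^\tp Y_d)^{-1/2},\qquad Q_d=I-M_d^2,\qquad U_d=L_dM_d,\qquad S=M^{-1}C .
\]
Then $U_d$ has orthonormal columns and $\phi(x)=US$. Variations of $U_d$ within its own column space are absorbed in $T_S\V$, because $\V$ is invariant. The remaining variations span $D$ mutually orthogonal spaces, and therefore
\begin{equation}\label{eq:proj}
\mathsf P_x=UP_SU^\tp+\sum_d(I-U_dU_d^\tp)\,U_{-d}\Pi_d(S)U_{-d}^\tp .
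\end{equation}

The next lemma is the main probabilistic step. For a Lipschitz vector field $\mathcal F$ of a standard Gaussian vector $Z$, put $\mathcal D\mathcal F=\langle Z,\mathcal F\rangle-\dv\mathcal F$. We use the second-order Stein inequality
\begin{equation}\label{eq:stein}
\E(\mathcal D\mathcal F)^2\le\E\|\mathcal F\|^2+\E\|\nabla\mathcal F\|_{\rm HS}^2
\end{equation}
of \citet[Theorem 2.1 and (2.6)]{BZ}, where HS denotes the Hilbert--Schmidt norm. Applying it to residuals in order to remove bias is also an idea of that paper. The point specific to tensors is that the curvature term in the divergence has bounded rank.

\begin{lemma}\label{lem:pivot}
For a unit tensor $N\in T_{C_0}\V$, placed in the leading block,
\[
\langle N,\mathsf P_{\hat x}(\hat A-A_0)\rangle=\sigma n^{-1/2}\langle N,G\rangle+\Op(\delta n^{-1/2}).
\]
\end{lemma}

\begin{proof}
On $\Omega$ put $\Delta=\hat A-A_0$, $r=\epsilon-Z\Delta$, $J=d\phi_{\hat x}$, $H=n\nabla^2f(\hat x)$ and $V=\mathsf P_{\hat x}N$. Let $V'$ be the derivative of $x\mapsto\mathsf P_xN$ at $\hat x$. In operator norm, $J$ and $V'$ are $O(1)$, $ZJ$ is $O(\sqrt n)$ and $H^{-1}$ is $O(1/n)$. Also $\|V-N\|=O(\delta)$ and $\|r\|=O(\sqrt n)$.

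The normal equation is $J^\tp Z^\tp r=0$. Differentiating it with respect to $Z$ in a direction $E$, with $\epsilon$ fixed, gives
\begin{equation}\label{eq:dot}
\dot x=H^{-1}J^\tp(E^\tp r-Z^\tp E\Delta),\qquad \dot r=-E\Delta-ZJ\dot x,\qquad \dot V=V'\dot x .
\end{equation}
The map $E\mapsto\dot x$ has operator norm $O(n^{-1/2})$ and rank $O(p)$, so its HS norm is $O(\delta)$.

Consider the matrix-valued field $\mathcal F=rV^\tp-\epsilon N^\tp$. Its divergence is the sum over $i$ of $\dot r_i$ in the direction $E=e_iV^\tp$, plus the sum over $k$ of $\dot V_k$ in the direction $E=re_k^\tp$. The terms containing $J^\tp Z^\tp r$ vanish, which leaves
\[
\dv\mathcal F=-(n-{\rm df})\langle V,\Delta\rangle+\|r\|^2\tr(H^{-1}J^\tp V'),\qquad {\rm df}=\tr(H^{-1}J^\tp Z^\tp ZJ)=O(p).
\]

To bound the last term of the divergence, differentiate the identity $\langle d\phi_xv,N-\mathsf P_xN\rangle=0$. This gives
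\begin{equation}\label{eq:II}
\langle Jv,V'v'\rangle=\langle d^2\phi_{\hat x}(v,v'),N-V\rangle ,
\end{equation}
so $J^\tp V'$ has operator norm $O(\delta)$. By \eqref{eq:proj}, $N-V$ lies in $\mathcal E_1\otimes\cdots\otimes\mathcal E_D$, where $\mathcal E_d=\R^R\oplus{\rm col}(\hat Y_d)$. Let $T'\subset T$ consist of the directions with $\dot\eta=0$ and $\hat Y_d^\tp\dot Y_d=0$ for all $d$. Its codimension is at most $\dim\V+DR^2$. For $v,v'\in T'$, every term of $d^2\phi_{\hat x}(v,v')$ has a mode $d$ in which it is orthogonal to $\mathcal E_d$. So the form \eqref{eq:II} vanishes on $T'\times T'$, and its rank is at most twice this codimension. It follows that $\|r\|^2\tr(H^{-1}J^\tp V')=O(\delta)$.

Since $V$ is in the range of $J$, we have $r^\tp ZV=0$. Therefore
\begin{equation}\label{eq:DF}
\mathcal D\mathcal F=(n-{\rm df})\langle V,\Delta\rangle-\|\epsilon\|\langle N,G\rangle+O(\delta).
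\end{equation}
Next, $\|\mathcal F\|\le\|Z\Delta\|+\|\epsilon\|\|V-N\|=O(\sqrt n\delta)$. The map $E\mapsto E\Delta$ has HS norm $\sqrt n\|\Delta\|$, so \eqref{eq:dot} gives $\|\nabla\mathcal F\|_{\rm HS}=O(\sqrt n\delta)$. Finally $\|\nabla\chi\|\|\mathcal F\|=O(1)$. The field $\chi\mathcal F$, extended by zero, is thus Lipschitz, and \eqref{eq:stein} yields $\mathcal D(\chi\mathcal F)=\Op(\sqrt n\delta)$.

On the open set $\{\psi<K_0\delta\}$ we have $\mathcal D(\chi\mathcal F)=\mathcal D\mathcal F$. Divide \eqref{eq:DF} by $n-{\rm df}=n\{1+O(\delta^2)\}$ and use $\|\epsilon\|^2/n=\sigma^2+\Op(n^{-1/2})$.
\end{proof}

\emph{An equation in fixed dimension.} The top block of $U_d$ is $M_d$, and $\mathsf P_x\phi(x)=\phi(x)$. By \eqref{eq:proj}, the leading block of $\mathsf P_x\{\phi(x)-A_0\}$ is
\begin{equation}\label{eq:Xi}
\Xi(C,Q)=C-MP_SMC_0-\sum_dQ_dM_{-d}\Pi_d(S)M_{-d}C_0 ,
\end{equation}
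where $M_d=(I-Q_d)^{1/2}$ and $S=M^{-1}C$. This is a smooth function of $C\in\V$ and of the small symmetric matrices $Q_d$, and it involves neither $n$ nor $p$. Lemma \ref{lem:pivot}, applied to a basis of $T_{C_0}\V$, says that
\[
P_0\Xi(\hat C,\hat Q)=\sigma n^{-1/2}P_0G+\Op(\delta n^{-1/2}).
\]
Since $\Xi(C,0)=P_C(C-C_0)$, the derivative of $\eta\mapsto P_0\Xi(c(\eta),Q)$ is $I+O(\|\eta\|+\|Q\|)$. The equation $P_0\Xi(C,Q)=0$ therefore has a unique smooth solution $C=\Psi(Q)$ near $C_0$. By the mean value theorem,
\begin{equation}\label{eq:Psi}
\hat C=\Psi(\hat Q)+\sigma n^{-1/2}P_0G+\Op(\delta n^{-1/2}).
\end{equation}

To expand $\Psi$, set $C=C_0=MS$ in \eqref{eq:Xi}. As $M_d$ commutes with $Q_d$ and $\Pi_d(S)$,
\[
\Xi(C_0,Q)=M\Big\{S-P_S\prod_d(I-Q_d)S-\sum_dQ_d\Pi_d(S)\prod_{e\ne d}(I-Q_e)S\Big\}.
\]
We have $P_SS=\Pi_d(S)S=S$ and $P_SQ_dS=Q_dS$. Hence the terms with no factor $Q_d$ or with one such factor cancel. Collecting the terms with two factors, we obtain
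\[
\Xi(C_0,Q)=-\sum_{d<e}(P_0-\Pi_d-\Pi_e)Q_dQ_eC_0+O(\|Q\|^3).
\]
The sum lies in $T_{C_0}\V$, and so
\begin{equation}\label{eq:Psi2}
\Psi(Q)=C_0+\sum_{d<e}(P_0-\Pi_d-\Pi_e)Q_dQ_eC_0+O(\|Q\|^3).
\end{equation}

Only the leading term of $\hat Q$ is now needed. By \eqref{eq:first},
\[
\hat Y_d=n^{-1}\|\epsilon\|\,G_dC_{0(d)}^\tp\Gamma_d^{-1}+O(\delta^2)=O(\delta),
\]
where $G_d$ is a $(p_d-R)\times R^{D-1}$ block of the mode-$d$ unfolding of $G$. The rows of $G_dC_{0(d)}^\tp\Gamma_d^{-1}$ are independent $\mathcal N(0,\Gamma_d^{-1})$ vectors, so its Gram matrix is $p_d\Gamma_d^{-1}+\Op(\sqrt p)$. Thus $\hat Q_d=O(\delta^2)$ and
\[
\hat Q_d=\hat Y_d^\tp\hat Y_d+O(\delta^4)=\frac{\sigma^2p_d}{n}\Gamma_d^{-1}+O(\delta^3)+\Op(\delta n^{-1/2}).
\]
Substitution in \eqref{eq:Psi} and \eqref{eq:Psi2} proves \eqref{eq:exp}. \qed

\subsection{Proof of Theorem \ref{thm:jet}}\label{pf:jet}

Take $C_*=C_0$ and write $dh$ for the derivative of $h$ at $C_0$. By Lemma \ref{lem:normal}(b), $dh$ is onto and vanishes on $\G$, which contains the ranges of the $\Pi_d$. We have $\delta\to0$ and $\sqrt n\delta^4=O(1+p^2/n^{3/2})$, and \eqref{eq:exp} gives $\|\hat C-C_0\|^2=\Op(n^{-1}+\delta^8)$. Taylor's formula therefore yields
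\begin{equation}\label{eq:h}
\frac{\sqrt n}{\sigma}h(\hat C)=dh\,P_0\Big(G+\frac{\sigma^3}{n^{3/2}}\sum_{d<e}p_dp_e\Gamma_d^{-1}\Gamma_e^{-1}C_0\Big)+\op\Big(1+\frac{p^2}{n^{3/2}}\Big).
\end{equation}

(a) Write $u_j=u_{j2}$ and $h_j=h_{j2}$. Modulo $t^2-u_j$ we have $t^{2k+1}=u_j^kt$, so $\partial C(u)/\partial u_j=E_j$ at $u=0$. In particular $E_j\in T_{C_0}\V$. Differentiating Lemma \ref{lem:normal}(a) shows that $\eta-\sum_jdh_j(\eta)E_j\in\G$ for each tangent vector $\eta$. Applying $dh$ and using that it is onto, we get $dh_i(E_j)=1\{i=j\}$. So the $E_j^\perp$ are linearly independent, and
\begin{equation}\label{eq:tangent}
T_{C_0}\V=\G\oplus{\rm span}(E_j^\perp),\qquad dh_j\,P_0=\langle N_j,\cdot\,\rangle .
\end{equation}

Under either hypothesis of (a), formula \eqref{eq:h} now reads
\[
\sqrt n\,h_j(\hat C)/\sigma=\langle N_j,G\rangle+\mu_{nj}+\op(1+|\mu_{nj}|).
\]
By Theorem \ref{thm:exp} and Lemma \ref{lem:normal}(c), up to an event of vanishing probability, a solution exists exactly when all $h_j(\hat C)>0$. The remainder changes the sign of the right side with vanishing probability. This is clear along every subsequence on which $\mu_{nj}$ converges in $[-\infty,\infty]$, because $\langle N_j,G\rangle$ has a fixed continuous law. This proves (a).

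(b) Let $k_j\ge3$ and $u=h(\hat C)$. The roots $t_i$ of $q_j^u$ satisfy $\sum t_i^2=2u_{j2}$ and $\sum t_i^3=3u_{j3}$. If they are real, then $3|u_{j3}|\le|2u_{j2}|^{3/2}$. By \eqref{eq:h}, the right side is $\Op(n^{-3/4})$. On the other hand, $\sqrt n\,u_{j3}$ is the sum of a normal variable with fixed positive variance, a constant, and $\op(1)$. So the inequality holds with probability tending to zero. \qed

\subsection{Proof of Theorem \ref{thm:W}}\label{pf:W}

For $I\subset\{1,\ldots,D\}$, let $e_I$ be the outer product with $e_1$ in the modes of $I$ and $e_0$ elsewhere. We call $|I|$ its degree and put $b_I=\prod_{d\in I}b_d$. In suitable orthonormal bases,
\[
C_0=ae_\emptyset+\sum_db_de_{\{d\}} .
\]
This is the jet sum with $\gamma_1=e_0+t(ae_0+b_1e_1)$ and $\gamma_d=e_0+tb_de_1$ for $d\ge2$. The space $\G$ is spanned by $e_\emptyset$, the $e_{\{d\}}$, and the tensors $F_d=\sum_{e\ne d}b_db_ee_{\{d,e\}}$. Also
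\[
E_1=\sum_{|I|=3}b_Ie_I+a\Big(\frac12\sum_dF_d-F_1\Big).
\]
Hence $E_1^\perp=\sum_{|I|=3}b_Ie_I$, which has norm $\nu$, and $N_1=E_1^\perp/\nu^2$. Next,
\[
\Gamma_d=\begin{pmatrix}a^2+b^2-b_d^2&ab_d\\ab_d&b_d^2\end{pmatrix},\qquad
g_d:=(\Gamma_d^{-1})_{10}=-\frac{a}{b_d(b^2-b_d^2)} .
\]
The part of degree three of $\Gamma_d^{-1}\Gamma_e^{-1}C_0$ is $g_dg_e\sum_{f\ne d,e}b_fe_{\{d,e,f\}}$. Substituting this in \eqref{eq:muj} gives $\nu\mu_{n1}=\mu_n$. With $\xi_n=\nu\langle N_1,G\rangle$, we claim that
\begin{equation}\label{eq:hW}
\nu\sqrt n\,h(\hat C)/\sigma=\xi_n+\mu_n+\op(1+\mu_n).
\end{equation}
If $a\ne0$, this is \eqref{eq:h}, because $\mu_n\asymp p^2/n^{3/2}$.

\emph{The case $a=0$.} The remainder in \eqref{eq:h} may now be too large, so we return to \eqref{eq:Psi}. Let $\mathcal S$ be the span of the $e_{\{d\}}$. Its elements near $C_0$ arise from $C_0$ by diagonal changes of basis. So they lie in $\V$, and $h$ vanishes on them.

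For such an element $S$, the range of $\Pi_d(S)$ is spanned by tensors that are homogeneous in degree. The same holds for $T_S\V$, by \eqref{eq:tangent} and the computation above applied at $S$. If the $Q_d$ are diagonal and $C\in\mathcal S$, then $P_0$ and every operator in \eqref{eq:Xi} therefore preserve degree. So $P_0\Xi(C,Q)\in\mathcal S$. We can apply the implicit function theorem within $\mathcal S$, and uniqueness gives $\Psi(Q)\in\mathcal S$. Thus
\begin{equation}\label{eq:diag}
h(\Psi(Q))=0\quad\text{for all small diagonal }Q_1,\ldots,Q_D .
\end{equation}

It remains to bound the off-diagonal entry $\omega_d$ of $\hat Q_d$. Let $\Theta$ be the orthogonal map on tensors that changes the sign of $e_1$ in every mode and then changes the overall sign. It fixes $A_0$ and preserves $\W$ and $\mathcal L$. Replacing every $X_i$ by $\Theta X_i$ preserves the law of $Z$ and the value of $\chi$. It replaces $\hat A$ by $\Theta\hat A$, and hence $\omega_d$ by $-\omega_d$. So $\E(\chi\omega_d)=0$, conditionally on $\epsilon$.

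On $\Omega$ we have $\omega_d=O(\delta^2)$. The derivative of $Q_d$ with respect to $Y_d$ is $O(\delta)$, so \eqref{eq:dot} gives $\|\nabla\omega_d\|=O(\delta n^{-1/2})$. Hence $\|\nabla(\chi\omega_d)\|=O(\delta n^{-1/2})$, and the Gaussian Poincar\'e inequality gives $\omega_d=\Op(\delta n^{-1/2})$. By \eqref{eq:diag}, $h(\Psi(\hat Q))=\Op(\delta n^{-1/2})$. Expanding $h$ at $\Psi(\hat Q)=C_0+O(\delta^4)$ and using \eqref{eq:Psi} proves \eqref{eq:hW} with $\mu_n=0$.

\emph{Conclusion.} Formula \eqref{eq:mu} follows from \eqref{eq:hW} as in Section \ref{pf:jet}. If $u=h(\hat C)>0$, then $\hat A=\hat LB(\hat C)C(u)$, where
\[
C(u)=\frac{1}{2\sqrt u}\big\{\gamma_1(\sqrt u)\circ\cdots\circ\gamma_D(\sqrt u)-\gamma_1(-\sqrt u)\circ\cdots\circ\gamma_D(-\sqrt u)\big\}.
\]
The two factors in each mode are linearly independent, so this gives the only rank-two decomposition of $\hat A$ \citep{Kru}. Since $u$, $\hat Y_d$ and $B_d(\hat C)-I$ are $O(\delta)$, every vector $\hat L_dB_d(\hat C)\gamma_d(\pm\sqrt u)$ has norm $1+o(1)$. Hence $\mathcal M=\{1+o(1)\}u^{-1/2}$, and \eqref{eq:mag} follows from \eqref{eq:hW}. \qed

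\subsection{Proofs of Example \ref{ex:neg} and Theorem \ref{thm:correct}}\label{pf:correct}

\begin{proof}[Proof of the result of Example \ref{ex:neg}]
The tensor is a jet sum of type $(2,1)$ with $E_1=e_1\circ e_1\circ e_1$. Both $E_1$ and $\G$ are invariant under permutations of the modes, so $E_1^\perp$ is symmetric. A symmetric tensor $N$, viewed as a trilinear form, is orthogonal to $\G$ exactly when
\[
N(\cdot,e_0,e_0)=N(\cdot,e_0,e_1)=N(\cdot,s,s)=0 .
\]
The first two conditions make $N(e_0,\cdot,\cdot)$ a multiple of $e_2e_2^\tp$, and the third makes this multiple zero. Put $l=(e_1-e_2)/\sqrt2$. The solutions are then spanned by $l\circ l\circ l$ and the symmetrization of $l\circ l\circ s$. Since $e_1=(l+s)/\sqrt2$,
\[
E_1^\perp=2^{-3/2}(l\circ l\circ l+l\circ l\circ s+l\circ s\circ l+s\circ l\circ l),\qquad\|E_1^\perp\|=2^{-1/2}.
\]

We have $\Gamma_d=2e_0e_0^\tp+e_1e_1^\tp+\lambda^2ss^\tp$, so $\Gamma_d^{-1}e_0=e_0/2$ and $\Gamma_d^{-1}s=(s-l)/\lambda^2$. Under $\Gamma_1^{-1}\Gamma_2^{-1}$, each of the first three terms of $C_0$ keeps a factor $e_0$, and so remains orthogonal to $E_1^\perp$. Hence
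\[
\langle E_1^\perp,\Gamma_1^{-1}\Gamma_2^{-1}C_0\rangle=\lambda^{-3}\langle E_1^\perp,(s-l)\circ(s-l)\circ s\rangle=2^{-3/2}\lambda^{-3}.
\]
The three pairs of modes contribute equally, so $\mu_{n1}/\|N_1\|=3\sigma^3p^2/(2\lambda^3n^{3/2})$. Now apply Theorem \ref{thm:jet}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:correct}]
Let $C_*$ be the tensor of Example \ref{ex:neg} with $\lambda=-1$, and let $h$ be the scalar function given by Lemma \ref{lem:normal}. For $C_0\in\V$ near $C_*$ put
\[
\kappa(C_0)=dh_{C_0}\Big\{\sum_{d<e}(P_0-\Pi_d-\Pi_e)\Gamma_d^{-1}\Gamma_e^{-1}C_0\Big\}.
\]
This function is continuous, and it is negative at $C_*$ by the preceding proof. So $\kappa\le-\kappa_0<0$ on an open neighborhood $\mathcal U_*$ of $C_*$ in $\V$, which we take small enough for Theorem \ref{thm:exp}.

Let $C_0\in\mathcal U_*$ have rank three, and let $n/p\to\alpha>\delta_0^{-2}$. Then $\delta\to\alpha^{-1/2}$. By \eqref{eq:exp} and Taylor's formula,
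\[
h(\hat C)\le h(C_0)-\kappa_0\sigma^4\alpha^{-2}+K_1\alpha^{-5/2}+\op(1),
\]
where $K_1$ depends on neither $\alpha$ nor $C_0$. Choose $\alpha_0>\delta_0^{-2}$ with $K_1\alpha_0^{-1/2}\le\kappa_0\sigma^4/4$. For $\alpha\ge\alpha_0$ consider
\[
\{C_0\in\mathcal U_*:\ 0<h(C_0)<\kappa_0\sigma^4\alpha^{-2}/2\}.
\]
By Lemma \ref{lem:normal}, this set is nonempty and open in $\V$, and it consists of concise tensors of rank three. Their factor matrices therefore form a nonempty open set of invertible triples. For each such $C_0$ we have $h(\hat C)<0$ with probability tending to one, and then \eqref{eq:LS} has no solution.
\end{proof}

\subsection{Proof of Corollary \ref{cor:approx}}\label{pf:approx}

Use $G$ in place of $Z$ as the underlying Gaussian vector, and take $\psi=n^{-1/2}\sup_{\mathcal L}|\langle G,A\rangle|$. The proof of Lemma \ref{lem:local} applies with the exact inner product in place of the first relation in \eqref{eq:rip}, and with $\sigma\sqrt n$ in place of $\|\epsilon\|$. In the notation of Lemma \ref{lem:pivot}, the normal equation gives
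\[
\langle V,\Delta\rangle=\sigma n^{-1/2}\langle V,G\rangle,\qquad \dot x=\sigma\sqrt n\,H^{-1}J^\tp\dot G .
\]
The field $V-N$ has norm $O(\delta)$, and its Jacobian has HS norm $O(\delta)$. The same bounds hold for $\chi(V-N)$. The divergence of $V-N$ is $\sigma\sqrt n\tr(H^{-1}J^\tp V')=O(\delta n^{-1/2})$, by the rank bound that follows \eqref{eq:II}. Inequality \eqref{eq:stein} gives $\langle V-N,G\rangle=\Op(\delta)$, which proves Lemma \ref{lem:pivot} in this model. The remaining arguments are unchanged, with $G\mapsto\Theta G$ as the symmetry in Section \ref{pf:W}. \qed

\begin{thebibliography}{99}

\bibitem[Bellec and Zhang(2021)]{BZ}
Bellec, P.~C. and Zhang, C.-H. (2021) Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, \textbf{49}, 1864--1903. Numbering as in arXiv:1811.04121.

\bibitem[Bergqvist(2013)]{Berg}
Bergqvist, G. (2013) Exact probabilities for typical ranks of $2\times2\times2$ and $3\times3\times2$ tensors. \emph{Linear Algebra Appl.}, \textbf{438}, 663--667.

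\bibitem[Bl\"aser and Lysikov(2016)]{BL}
Bl\"aser, M. and Lysikov, V. (2016) On degeneration of tensors and algebras. In \emph{Proc. 41st Int. Symp. Mathematical Foundations of Computer Science}.

\bibitem[Chernoff(1954)]{Cher}
Chernoff, H. (1954) On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.}, \textbf{25}, 573--578.

\bibitem[de Silva and Lim(2008)]{dSL}
de Silva, V. and Lim, L.-H. (2008) Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM J. Matrix Anal. Appl.}, \textbf{30}, 1084--1127.

\bibitem[Evert and De Lathauwer(2021)]{ED}
Evert, E. and De Lathauwer, L. (2021) Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor. arXiv:2112.08283.

\bibitem[Kruskal(1977)]{Kru}
Kruskal, J.~B. (1977) Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.}, \textbf{18}, 95--138.

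\bibitem[Rauhut et al.(2017)]{RSS}
Rauhut, H., Schneider, R. and Stojanac, \v{Z}. (2017) Low rank tensor recovery via iterative hard thresholding. \emph{Linear Algebra Appl.}, \textbf{523}, 220--262.

\bibitem[Seigal and Sturmfels(2017)]{SS}
Seigal, A. and Sturmfels, B. (2017) Real rank two geometry. \emph{J. Algebra}, \textbf{484}, 310--333.

\bibitem[Stegeman(2013)]{Steg}
Stegeman, A. (2013) On the (non)existence of best low-rank approximations of generic $I\times J\times2$ arrays. arXiv:1309.5727.

\bibitem[Vershynin(2018)]{Ver}
Vershynin, R. (2018) \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Xia et al.(2022)]{XZZ}
Xia, D., Zhang, A.~R. and Zhou, Y. (2022) Inference for low-rank tensors---no need to debias. \emph{Ann. Statist.}, \textbf{50}, 1220--1245.

\bibitem[Zhou, Li and Zhu(2013)]{ZLZ}
Zhou, H., Li, L. and Zhu, H. (2013) Tensor regression with applications in neuroimaging data analysis. \emph{J. Amer. Statist. Assoc.}, \textbf{108}, 540--552.

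\bibitem[Zhou, Wong and He(2020)]{ZWH}
Zhou, Y., Wong, R.~K.~W. and He, K. (2020) CP degeneracy in tensor regression. arXiv:2010.13568.

\end{thebibliography}
\end{document}
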